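# Model-Based Uncertainty in MDPs with Cycles: Posterior Variance to Relative Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the variance of a policy's value under a posterior over Markov decision processes (MDPs). The uncertainty Bellman equation of Luis et al. (2023a) gives this variance exactly when transitions from different states are independent and the MDP is acyclic. With cycles, it can underestimate the variance by an exponential factor. We remove the acyclicity assumption: under independence alone, the posterior variance can be approximated within a factor $1\pm\varepsilon$ in randomized time polynomial in the model size, the effective horizon and $1/\varepsilon$. The result covers Dirichlet posteriors, unknown rewards of either sign, and exponentially small variances. It rests on a new inequality showing that cycles cannot cancel the uncertainty propagated from a reachable state. We also prove that exact evaluation with cycles is #P-hard, that approximation is NP-hard if pairs of states may be correlated, and that polylogarithmic dependence on the horizon would give an approximation scheme for #BIS.

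## 1 INTRODUCTION

A Bayesian agent in model-based reinforcement learning holds a posterior over MDPs, so the value of each policy is a random variable. Its variance measures what the agent does not yet know about long-term performance. Optimistic methods use it as an exploration bonus, and pessimistic methods use it as a penalty.

An uncertainty Bellman equation (UBE) obtains this variance by propagating local uncertainties through the mean dynamics. Luis et al. (2023a) found the local uncertainty that makes the propagation exact, provided no state can be visited twice. This condition fails in ordinary grid worlds and under every Dirichlet prior with full support. Adding time to the state does not repair it, because the copies of a state then share one unknown transition law and are no longer independent.

**Our contribution.** We drop acyclicity and determine what can still be computed.

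1. Our main result (Theorem 2 and Corollary 1) approximates the posterior variance to arbitrary relative accuracy in polynomial time, on any transition graph. It needs no mixing condition and no concentration of the posterior.
2. The variance always lies within polynomial factors of a sum of non-negative local uncertainties (Theorem 1). For acyclic MDPs the two are equal.
3. Under standard complexity assumptions, the main result cannot be made exact, extended to correlated pairs of states, or made polylogarithmic in the horizon (Theorem 3).

**Related work.** O'Donoghue et al. (2018) and Zhou et al. (2020) derive UBEs that bound the variance from above in acyclic MDPs, and Luis et al. (2023a) close the gap. The later extensions to risk-aware optimization and to value distributions (Luis et al., 2023b, 2024) keep acyclicity. Cycles are allowed in the second-order expansions of Mannor et al. (2007), which are designed for concentrated posteriors. They are also allowed when one takes the sample variance of independently drawn models (Valdettaro and Faisal, 2024), but relative accuracy can then require exponentially many draws. We know of no earlier polynomial-time relative-error guarantee for the posterior variance with cycles.

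The closest algorithmic work is the approximation scheme of Feng, Fu and Guo (2026) for two-terminal network reliability, which follows work on acyclic networks (Feng and Guo, 2024). They restart partially completed searches of a random graph and use a last-exit decomposition. Both devices appear in our proof. Reliability is the probability of a monotone event, whereas a variance is the difference of two moments that may almost cancel. Controlling that cancellation is the main new step here.

We also use classical particle splitting (Kahn and Harris, 1951; Dean and Dupuis, 2009) and the resampling inequality of Efron and Stein (1981), in the form given by Steele (1986).

## 2 PROBLEM STATEMENT

Fix a finite MDP with $S$ states, a stationary policy $\pi$ and a discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. The transitions $p$ and rewards $r$ are drawn from a posterior $\Phi$. The *row* of state $x$ is $X_x=(r_x,P_x)$, where

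$$r_x=\sum_a\pi(a\mid x)r(x,a),\qquad P_x(y)=\gamma\,p^\pi(y\mid x),\qquad p^\pi(y\mid x)=\sum_a\pi(a\mid x)p(y\mid x,a).$$

Its law is $\Phi_x$. We are given $R>0$ such that $\mathbb E[r_x^2]\le R^2$ for all $x$. The value function is the solution of $V(x)=r_x+P_xV$. We want its posterior mean and variance,

$$\bar V(s)=\mathbb E[V(s)],\qquad U(s)=\mathbb V[V(s)].$$

Previous work relies on two assumptions.

**Assumption 1 (Independent rows).** The rows $X_x$ are mutually independent.

**Assumption 2 (Acyclic MDP).** The states can be ordered so that every transition almost surely leads to a later state, except at the last state, which is absorbing with zero reward.

Assumption 1 permits any dependence within a row. Let $\bar p^\pi=\mathbb E[p^\pi]$. For known rewards, Theorem 1 of Luis et al. (2023a) states that under both assumptions

$$U(s)=\gamma^2u(s)+\gamma^2\sum_y\bar p^\pi(y\mid s)U(y),\tag{1}$$

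where

$$u(s)=\mathbb V_{y\sim\bar p^\pi(\cdot\mid s)}[\bar V(y)]-\mathbb E\big[\mathbb V_{y\sim p^\pi(\cdot\mid s)}[V(y)]\big].$$

The upper bound of Zhou et al. (2020) replaces $u(s)$ by $w(s)=\mathbb V[\sum_yp^\pi(y\mid s)\bar V(y)]$.

We need two further quantities. The *Bellman residual* of a vector $c$ is

$$\rho^c_x=r_x+P_xc-c(x).$$

The *discounted hitting probability* $F(x,y)$ is the expectation of $\gamma^{T_y}$ over trajectories from $x$ in a fixed model, where $T_y\ge0$ is the first time at $y$. Equivalently, it is the total $P$-weight of the paths from $x$ that meet $y$ only at their end. Like $V$, it is random under $\Phi$. We write $\|Z\|=(\mathbb E Z^2)^{1/2}$.

## 3 UNCERTAINTY PROPAGATION WITH CYCLES

In the presence of cycles, observing a transition changes the belief about the value of the state it leads to. An exact UBE can account for this by carrying the belief along, as Bayes-adaptive MDPs do (Duff, 2002). We record this elementary observation first. Let $\Phi^{s,y}$ be $\Phi$ reweighted by $p^\pi(y\mid s)/\bar p^\pi(y\mid s)$, and let subscripts indicate the posterior in use.

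**Proposition 1.** *For known rewards and any posterior,*

$$U_\Phi(s)=\gamma^2u_\Phi(s)+\gamma^2\sum_y\bar p^\pi(y\mid s)\,U_{\Phi^{s,y}}(y),\tag{2}$$

*where $u_\Phi(s)$ is $u(s)$ with $\bar V(y)$ replaced by $\bar V_{\Phi^{s,y}}(y)$. Under Assumptions 1 and 2, this is (1).*

*Proof.* Draw $p\sim\Phi$ and then $y\sim p^\pi(\cdot\mid s)$. Conditioning on $p$, the law of total variance gives

$$\gamma^2\mathbb V_{p,y}[V(y)]=U_\Phi(s)+\gamma^2\mathbb E\big[\mathbb V_{y\sim p^\pi(\cdot\mid s)}[V(y)]\big].$$

Conditioning on $y$ instead gives

$$\mathbb V_{p,y}[V(y)]=\mathbb V_y[\bar V_{\Phi^{s,y}}(y)]+\mathbb E_y[U_{\Phi^{s,y}}(y)].$$

Together these give (2). Under both assumptions the value of a successor of $s$ is independent of $X_s$, so reweighting does not change its law. ∎

Iterating (2) can generate infinitely many beliefs. To solve it efficiently, we first determine the size of its solution. Define

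$$b(y)=\mathbb E\big[(\rho_y^{\bar V})^2\big],\qquad \Xi(s)=\sum_y\mathbb E\big[F(s,y)^2\big]\,b(y).$$

**Theorem 1.** *Under Assumption 1, for all states $s$ and $y$,*

$$\mathbb E\big[F(s,y)^2\big]\,U(y)\le4H^2S^3\,U(s),\tag{3}$$

*and*

$$\frac{\Xi(s)}{8H^2S^4}\le U(s)\le H^2S\;\Xi(s).\tag{4}$$

*If Assumption 2 also holds, then $U=\Xi$, and $b=\gamma^2w$ for known rewards.*

*Proof.* See Appendix A.1. ∎

Inequality (3) says that uncertainty at $y$ remains visible from $s$, even if $y$ is reachable only in exponentially rare models. The difficulty is that the rows which make $y$ reachable also affect $V(y)$, through cycles.

**Greedy order.** We handle this by revealing the rows adaptively. Fix $s$ and put $B_0=\emptyset$. For $0\le k<S$ and $y\notin B_k$, let $\nu_k(y)$ be the total $P$-weight of the paths from $s$ to $y$ whose earlier states all lie in $B_k$. In particular, $\nu_0$ is the indicator of $s$. Breaking ties by a fixed rule, define

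$$x_{k+1}=\operatorname*{argmax}_{y\notin B_k}\nu_k(y),\qquad B_{k+1}=B_k\cup\{x_{k+1}\},\qquad m(x_{k+1})=\sum_{y\notin B_k}\nu_k(y).\tag{5}$$

These quantities depend only on the rows in $B_k$ and are found by solving one linear system. Lemma 2 shows that $m(y)$ determines $F(s,y)$ within a factor $S$, whatever the unrevealed rows are.

### 3.1 Toy Example

Take $\gamma=0.9$, states $0,\dots,n$, and an absorbing sink. State $n$ pays 1 and moves to the sink. All other rewards are zero. Each state $i<n$ is independently open or closed with posterior probability $1/2$. An open state stays put or advances, each with probability $1/2$. A closed state moves to the sink.

The value $V(0)$ is $(9/11)^n$ if all states are open, and zero otherwise. Hence

$$U(0)=(81/242)^n(1-2^{-n}),\qquad \bar V(i)=(9/22)^{n-i}.$$

The solution $W$ of (1) satisfies $W(n)=0$ and $W(i)=\frac{81}{319}\big(4u(i)+W(i+1)\big)$. Since $u(i)\le\bar V(i+1)^2\le(81/319)^{n-i-1}$, we obtain

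$$W(0)\le4n(81/319)^n\le8n\,(242/319)^n\,U(0).$$

The same bound holds with $w$ or $\max(u,0)$ in place of $u$. All three UBEs therefore underestimate the variance exponentially, even when their local uncertainties are known exactly. An ensemble of $N$ independent models also fails: its sample variance is zero with probability at least $1-N2^{-n}$.

## 4 VARIANCE ESTIMATION IN POLYNOMIAL TIME

The algorithm accesses the posterior one row at a time. A *$\kappa$-sampler* for row $x$ returns a draw from a law $q_x$ equivalent to $\Phi_x$, together with its likelihood ratio $\lambda=d\Phi_x/dq_x$. We require

$$\mathbb E_{q_x}[\lambda^2f^4]\le\kappa\,\big(\mathbb E_{\Phi_x}[f^2]\big)^2\quad\text{for every affine function } f\text{ of the row.}\tag{6}$$

Appendix B.1 gives three constructions:

- For a row with $n$ possible values, uniform sampling gives $\kappa=n$.
- For Dirichlet transitions with parameters at least $\alpha$ and known or Gaussian rewards, ordinary posterior sampling gives $\kappa=12+24/\alpha$. For the prior used by Luis et al. (2023a), this is $12+24\sqrt S$ after any amount of data.
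- Every row law has a sampling distribution with $\kappa\le S+2$. Thus (6) restricts only the access to the posterior.

**Theorem 2 (Main result).** *Suppose Assumption 1 holds and each row has a $\kappa$-sampler. Given $\varepsilon,\delta\in(0,1)$ and $\eta\in(0,R]$, a randomized algorithm returns $\hat U$ and $\hat V$ such that, with probability at least $1-\delta$, every state $s$ satisfies*

$$|\hat U(s)-U(s)|\le\varepsilon\,\big(U(s)+\eta^2\big),\qquad|\hat V(s)-\bar V(s)|\le\varepsilon\sqrt{U(s)+\eta^2}.$$

*The number of samples and arithmetic operations is at most*

$$\operatorname{poly}(S,H)\;\kappa\,\varepsilon^{-2}\,\log^2(2HSR/\eta)\,\log(2/\delta).$$

*Proof.* See Appendix A.2. ∎

The cost is polylogarithmic in $1/\eta$, so the additive term can be removed for rational inputs.

**Corollary 1.** *Suppose Assumption 1 holds, the input is rational, and each row law is given as a finite list of values and probabilities. Then one can compute $\hat U$ satisfying*

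$$(1-\varepsilon)U(s)\le\hat U(s)\le(1+\varepsilon)U(s)\quad\text{for all }s,$$

*with probability at least $1-\delta$, in time polynomial in the input length, $H$, $1/\varepsilon$ and $\log(1/\delta)$.*

*The same holds for the Dirichlet posteriors above with rational parameters, counting samples and arithmetic at unit cost, with an additional factor $1+1/\alpha$.*

*Proof.* See Appendix A.3. ∎

**Growing an ensemble.** We build models row by row in the greedy order. A partial model is duplicated when its possible contribution to the variance grows. This is guided by a guess $c$ for $\bar V$ and a positive guess $t$ for the standard deviations. Define

$$\ell_x=t(x)+|\rho_x^c|+P_xt,\qquad\psi_k=1+\frac1{t(s)}\sum_{x\in B_k}m(x)\,\ell_x.\tag{7}$$

Let $L_k$ be the product of the likelihood ratios of the first $k$ sampled rows, with $L_0=1$. Let $N_k$ be the least power of two that is at least $\max_{0\le j\le k}L_j\psi_j^2$, and put $N_{-1}=1$. All these quantities are evaluated along a branch of the following tree.

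**Algorithm 1:** $\texttt{split}(s,c,t)$

1. Start with a root at depth 0, with no row revealed.
2. Give each node at depth $k<S$ exactly $N_k/N_{k-1}$ children. Each child keeps the rows of its parent and independently samples the row of $x_{k+1}$.
3. Solve the Bellman equation of the complete model at each leaf.
4. Return $Z_i=\sum_{\text{leaves}}\frac{L_S}{N_{S-1}}\big(V(s)-c(s)\big)^i$ for $i=1,2$.

**Refining the guesses.** Good guesses are not available at the start. We begin at a coarse resolution and halve it in each round. The integers $J$ and $M$ are set in Appendix A.2.

**Algorithm 2:** Posterior variance estimation

1. Set $\eta_j=2^{-j}HSR$, $c\equiv0$ and $t\equiv2\eta_0$.
2. For $j=1,\dots,J$:
   - For every $s$, average $M$ independent runs of $\texttt{split}(s,c,t)$ to obtain $\hat\mu_1(s)$ and $\hat\mu_2(s)$.
   - Set $\hat U=\max(0,\hat\mu_2-\hat\mu_1^2)$.
   - Replace $c$ by $c+\hat\mu_1$, rounded to the nearest multiple of $\varepsilon\eta_j$.
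   - Replace each $t(s)$ by the least number $2^i\eta_j$, with $i\ge0$ an integer, whose square is at least $2(\hat U(s)+\eta_j^2)$.
3. Return $\hat U$ and $\hat V=c$.

**Runtime complexity.** Our unoptimized analysis bounds the polynomial in Theorem 2 by $O(S^{80}H^{40})$. The theorem establishes polynomial-time solvability, and we make no claim about practical speed.

## 5 HARDNESS RESULTS

Corollary 1 is approximate, assumes independence, and is polynomial in $H$. The next theorem accounts for each restriction. Here #BIS is the problem of counting independent sets in bipartite graphs. It is widely conjectured to have no fully polynomial randomized approximation scheme (FPRAS); see Dyer et al. (2004).

**Theorem 3.** *The following hold for MDPs with one action, known rewards, and posteriors whose independent factors are given as finite rational lists.*

1. *Under Assumption 1, computing $U(s)$ exactly is #P-hard, even for $\gamma=1/2$.*
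2. *If Assumption 1 is relaxed to independence between blocks of at most two rows, deciding whether $U(s)>0$ is NP-hard, even under Assumption 2 and for $\gamma=1/2$. Hence so is approximation within any factor.*
3. *If the guarantee of Corollary 1 can be achieved with $\log H$ in place of $H$ in the running time, then #BIS has an FPRAS.*

*Proof.* See Appendix A.4. ∎

In particular, no exact UBE for MDPs with cycles can be evaluated in polynomial time unless $\mathrm{FP}=\#\mathrm P$.

## 6 CONCLUSIONS

Independence between states is enough to compute the posterior variance of values to any relative accuracy in polynomial time. Cycles make exact evaluation hard and can cause exponential errors in existing UBEs, but they reduce propagated uncertainty by at most a polynomial factor. It remains open whether the factors in (4) can be made independent of $S$, and whether a version of Algorithm 2 runs in low-degree polynomial time.

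# Supplementary Material

## A THEORY PROOFS

### A.1 Proof of Theorem 1

Let $G=(I-P)^{-1}$. Its entries are non-negative, its rows sum to $H$, and $G(y,y)\ge1$. We have $P_x(y)\le F(x,y)\le1$, and $F(\cdot,y)$ does not depend on row $y$. The strong Markov property gives

$$G(x,y)=F(x,y)G(y,y)\le HF(x,y),\qquad F(x,y)F(y,z)\le F(x,z).\tag{8}$$

For every vector $c$, the Bellman equation gives

$$V-c=G\rho^c.\tag{9}$$

Let $X'$ be an independent copy of all the rows. Let $V^z$ and $G^z$ denote $V$ and $G$ after row $z$ is replaced by $X'_z$. Define

$$\Delta_z=V^z-V,\qquad e_z=r'_z+P'_zV-V(z).$$

The first lemma describes the effect of this replacement.

**Lemma 1.** *For all $x$ and $z$,*

$$\Delta_z(x)=F(x,z)\Delta_z(z),\qquad|e_z|\le|\Delta_z(z)|,\qquad\mathbb E[\Delta_z(x)^2]\le2U(x),\qquad b(z)\le2U(z).$$

*Proof.* In the modified model, the residual of $V$ is $e_z$ at $z$ and zero elsewhere. The function $F(\cdot,z)$ is unchanged. Thus (8) and (9) give $\Delta_z(x)=F(x,z)G^z(z,z)e_z$, which proves the first two claims. The third follows from

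$$\mathbb E[\Delta_z(x)^2]=2\,\mathbb E\big[\mathbb V[V(x)\mid(X_y)_{y\ne z}]\big]\le2U(x).$$

Finally, $\mathbb E[e_z\mid X'_z]=r'_z+P'_z\bar V-\bar V(z)$ has the law of $\rho_z^{\bar V}$. Jensen's inequality gives $b(z)\le\mathbb E[e_z^2]\le2U(z)$. ∎

Now fix $s$ and use the greedy order (5). Let $\mathcal F_k$ be generated by $x_1,\dots,x_k$ and their rows.

**Lemma 2.** *The sequence $m(x_1),\dots,m(x_S)$ is non-increasing, and every $y$ satisfies*

$$F(s,y)\le m(y)\le S\,F(s,y).\tag{10}$$

*Given $\mathcal F_k$, the rows outside $B_k$ are independent and have their original laws.*

*Proof.* In a fixed model, $m(x_{k+1})$ is the expectation of $\gamma^{\tau_k}$, where $\tau_k$ is the first time a trajectory from $s$ is outside $B_k$. The times $\tau_k$ are non-decreasing, which proves monotonicity.

For $y=x_{k+1}$ we have $T_y\ge\tau_k$, so $F(s,y)\le m(y)$. The greedy choice gives $F(s,y)\ge\nu_k(y)\ge m(y)/S$.

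For fixed $y_1,\dots,y_k$, the event $\{x_1=y_1,\dots,x_k=y_k\}$ depends only on the rows of those states. The last claim therefore follows from Assumption 1. ∎

*Proof of Theorem 1.* Fix $y$ and $k$, and work on the $\mathcal F_k$-measurable event $\{x_{k+1}=y\}$. On this event $m(y)$ is determined by $\mathcal F_k$.

Replace every row in $B_k$ by its copy from $X'$, and call the resulting value $\tilde V$. By Lemma 2, the resulting model has law $\Phi$ given $\mathcal F_k$. Therefore

$$U(y)=\mathbb V[\tilde V(y)\mid\mathcal F_k]\le2\,\mathbb V[V(y)\mid\mathcal F_k]+2\,\mathbb E\big[(\tilde V(y)-V(y))^2\mid\mathcal F_k\big].\tag{11}$$

We bound both terms by the effects of single rows on $V(s)$.

For the first term, Lemma 1, (8) and (10) give

$$m(y)|\Delta_z(y)|\le S\,F(s,y)F(y,z)|\Delta_z(z)|\le S|\Delta_z(s)|.$$

The Efron–Stein inequality bounds the variance of a square-integrable function of independent variables by half the sum of its mean squared changes when one variable is resampled. Applied to the rows outside $B_k$, it yields

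$$m(y)^2\,\mathbb V[V(y)\mid\mathcal F_k]\le\frac{S^2}2\sum_{z\notin B_k}\mathbb E[\Delta_z(s)^2\mid\mathcal F_k].\tag{12}$$

For the second term, consider the residual of $V$ in the model defining $\tilde V$. It is $e_z$ for $z\in B_k$ and zero elsewhere. By (9),

$$(\tilde V(y)-V(y))^2\le H^2\sum_{z\in B_k}e_z^2.$$

For $z\in B_k$, Lemma 2 gives $m(y)\le m(z)\le SF(s,z)$. Lemma 1 then gives $m(y)|e_z|\le S|\Delta_z(s)|$. Hence

$$m(y)^2(\tilde V(y)-V(y))^2\le H^2S^2\sum_{z\in B_k}\Delta_z(s)^2.\tag{13}$$

Combining (11), (12) and (13), on $\{x_{k+1}=y\}$ we have

$$m(y)^2U(y)\le2H^2S^2\sum_z\mathbb E[\Delta_z(s)^2\mid\mathcal F_k].$$

These events partition the probability space as $k$ ranges over $0,\dots,S-1$. Integrating over each, summing, and applying Lemma 1 gives $\mathbb E[m(y)^2]\,U(y)\le4H^2S^3U(s)$. Since $F(s,y)\le m(y)$, this proves (3).

Summing (3) over $y$ and using $b\le2U$ gives the lower bound in (4). For the upper bound, (8), (9) and Cauchy–Schwarz give

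$$(V(s)-\bar V(s))^2\le H^2S\sum_yF(s,y)^2(\rho_y^{\bar V})^2.$$

The residual $\rho_y^{\bar V}$ depends only on row $y$, so it is independent of $F(s,y)$. Taking expectations completes (4).

Finally, suppose Assumption 2 holds. The values of states after $y$ are independent of row $y$, so $\mathbb E[\rho_y^{\bar V}]=0$. For known rewards this gives $b=\gamma^2w$. The residual vanishes at the last state, and $G(y,y)=1$ at every other state. Thus

$$V(s)-\bar V(s)=\sum_yF(s,y)\rho_y^{\bar V}.$$

Each $F(s,y)$ depends only on rows before $y$. The summands are therefore orthogonal, and $U(s)=\Xi(s)$. ∎

### A.2 Proof of Theorem 2

For $\zeta>0$, write $\sigma_\zeta(x)=\sqrt{U(x)+\zeta^2}$. Call $(c,t)$ *$\zeta$-calibrated* if, for all $x$,

$$|c(x)-\bar V(x)|\le t(x),\qquad\sigma_\zeta(x)\le t(x)\le4\sigma_\zeta(x).$$

Put $C=8HS^{3/2}$ and $K=4HS^3C^2=256H^3S^6$. By (3) and $F\le1$, a calibrated pair satisfies

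$$\|F(x,y)\|\,t(y)\le C\,t(x)\quad\text{for all }x,y.\tag{14}$$

We first show that $\psi_k$ controls everything that can happen after step $k$. Let $\|Z\|_k=\mathbb E[Z^2\mid\mathcal F_k]^{1/2}$. Let $\mathbb E_q$ denote expectation when the rows are drawn independently from the laws $q_x$.

**Lemma 3.** *Fix a calibrated pair. Then*

$$|V(s)-c(s)|\le H\,t(s)\,\psi_S,\qquad\|\psi_S\|_k\le K\psi_k\quad(0\le k\le S).\tag{15}$$

*If $k<S$ and $\lambda$ is the likelihood ratio of row $x_{k+1}$, then*

$$\mathbb E_q[\lambda^2\psi_{k+1}^4\mid\mathcal F_k]\le\kappa K^4\psi_k^4.\tag{16}$$

*Proof.* The first inequality follows from (9), because $G(s,y)\le Hm(y)$ and $|\rho_y^c|\le\ell_y$.

*Size of one row.* Since $P_x(y)\le F(x,y)$, inequality (14) gives $\|P_xt\|\le SCt(x)$. Calibration and Lemma 1 give

$$\|\rho_x^c\|\le\sqrt{b(x)}+\|P_xt\|+t(x)\le(\sqrt2+SC+1)\,t(x).$$

As $SC\ge8$, it follows that

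$$\|\ell_x\|\le t(x)+\|\rho_x^c\|+\|P_xt\|\le3SC\,t(x).\tag{17}$$

*Reaching an unrevealed state.* We claim that every $y\notin B_k$ satisfies

$$\|F(s,y)\|_k\,t(y)\le HC\,t(s)\,\psi_k.\tag{18}$$

For $k=0$ this follows from (14). For $k\ge1$ we have $s\in B_k$. Let $F_B(z,y)$ be the part of $F(z,y)$ contributed by paths that avoid $B$. Splitting each path from $s$ to $y$ at its last visit to $B_k$ gives

$$F(s,y)\le\sum_{x\in B_k}\sum_{z\notin B_k}G(s,x)P_x(z)F_{B_k}(z,y)\le H\sum_{x\in B_k}\sum_{z\notin B_k}m(x)P_x(z)F_{B_k}(z,y).$$

The coefficients $m(x)P_x(z)$ are $\mathcal F_k$-measurable. For a fixed set $B$, the variable $F_B(z,y)$ depends only on rows outside $B$ and is at most $F(z,y)$. Lemma 2 and (14) therefore give

$$\|F_{B_k}(z,y)\|_k\le\|F(z,y)\|\le C\,t(z)/t(y).$$

By the triangle inequality, $\|F(s,y)\|_k\,t(y)\le HC\sum_{x\in B_k}m(x)P_xt$. This proves (18).

*The remaining steps.* By (7) and (10),

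$$t(s)(\psi_S-\psi_k)\le S\sum_{y\notin B_k}F(s,y)\,\ell_y.$$

Given $\mathcal F_k$, the two factors in each summand are independent, since $\ell_y$ depends only on row $y$. By (17) and (18), each summand has conditional norm at most $3HSC^2t(s)\psi_k$. Thus

$$\|\psi_S\|_k\le(1+3HS^3C^2)\psi_k\le K\psi_k.$$

*The next step.* Condition on $\mathcal F_k$ and let $y=x_{k+1}$. Then $\psi_{k+1}=\psi_k+m(y)\ell_y/t(s)$, and only $\ell_y$ is random. The map $f\mapsto\mathbb E_{q_y}[\lambda^2f^4]^{1/4}$ is a norm. Each of the three terms of $\ell_y$ is the absolute value of an affine function of the row, as is the constant $\psi_k$. By (6) and (17), the norm of $\psi_{k+1}$ is at most

$$\kappa^{1/4}\big(\psi_k+3SC\,m(y)t(y)/t(s)\big).$$

By (10) and (18),

$$m(y)t(y)\le S\|F(s,y)\|_k\,t(y)\le SHC\,t(s)\psi_k.$$

So the norm is at most $\kappa^{1/4}K\psi_k$, which is (16). ∎

These estimates bound both the variance and the size of the tree.

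**Lemma 4.** *For a calibrated pair, Algorithm 1 creates at most $3S^2K^2$ nodes in expectation. For $i=1,2$, its outputs satisfy*

$$\mathbb E[Z_i]=\mu_i:=\mathbb E\big[(V(s)-c(s))^i\big],\qquad\mathbb V[Z_i]\le\kappa SK^{10}H^4\,t(s)^{2i}.$$

*Proof.* Let $g\ge0$ be $\mathcal F_k$-measurable. Induction on $k$, using the number of children of a node and the definition of $L_k$, gives

$$\mathbb E\sum_{\text{depth }k}\frac g{N_{k-1}}=\mathbb E_q[g],\qquad\mathbb E_q[L_kg]=\mathbb E[g].\tag{19}$$

The sequence $\psi_k$ is non-decreasing and $\psi_0=1$. Hence (15) gives $\mathbb E[\psi_k^2]\le K^2$ for every $k$. By (19), the expected number of nodes at depth $k+1$ is

$$\mathbb E_q[N_k]\le2\sum_{j=0}^k\mathbb E_q[L_j\psi_j^2]\le2SK^2.$$

Summing over depths proves the size bound.

Let $f=\big((V(s)-c(s))/(Ht(s))\big)^i$ and $f_k=\mathbb E[f\mid\mathcal F_k]$. By (15), $|f|\le\psi_S^2$ and $|f_k|\le K^2\psi_k^2$. Define

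$$Y_k=\sum_{\text{depth }k}\frac{L_kf_k}{N_{k-1}}.$$

Then $Y_0=\mathbb E[f]$ and $Z_i=(Ht(s))^iY_S$.

Given the tree up to depth $k$, the children are independent. Each child of a given node contributes $L_k\lambda f_{k+1}/N_k$ to $Y_{k+1}$. This contribution has mean $L_kf_k/N_k$. By (16), its second moment is at most $\kappa K^8L_k^2\psi_k^4/N_k^2$.

The node has $N_k/N_{k-1}$ children, so $(Y_k)$ is a martingale. Using $N_k\ge L_k\psi_k^2$ and (19), we get

$$\mathbb E[(Y_{k+1}-Y_k)^2]\le\kappa K^8\,\mathbb E\sum_{\text{depth }k}\frac{L_k\psi_k^2}{N_{k-1}}=\kappa K^8\,\mathbb E[\psi_k^2]\le\kappa K^{10}.$$

Summing over the $S$ increments proves the variance bound. ∎

*Proof of Theorem 2.* Run Algorithm 2 with

$$J=\lceil\log_2(2HSR/\eta)\rceil,\qquad\theta=\varepsilon/1024,\qquad M=\lceil16JS^2\kappa K^{10}H^4/\theta^2\rceil.$$

*Initialization.* Since $|V(x)|\le H\max_y|r_y|$, we have $\|V(x)\|\le H\sqrt S\,R\le\eta_0$. The initial pair is therefore $\eta_0$-calibrated.

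*One round.* Suppose round $j$ starts with an $\eta_{j-1}$-calibrated pair. Call the round *accurate* if $|\hat\mu_i-\mu_i|\le\theta t^i$ at every state, for $i=1,2$. By Lemma 4, Chebyshev's inequality and a union bound, this fails with conditional probability at most $1/(8J)$.

Consider an accurate round, and omit the state from the notation. We have $U=\mu_2-\mu_1^2$, $|\mu_1|\le t$ and $t\le4\sigma_{\eta_{j-1}}\le8\sigma_{\eta_j}$. Hence

$$|\hat U-U|\le4\theta t^2\le\frac\varepsilon4\,\sigma_{\eta_j}^2,\qquad|c_{\rm new}-\bar V|\le\theta t+\frac{\varepsilon\eta_j}2\le\varepsilon\,\sigma_{\eta_j}.\tag{20}$$

In particular, $v=\hat U+\eta_j^2$ lies between $\frac34\sigma_{\eta_j}^2$ and $\frac54\sigma_{\eta_j}^2$. Since $v\ge\eta_j^2$, the update of $t$ gives $2v\le t_{\rm new}^2<8v$. So the new pair is $\eta_j$-calibrated.

By induction, all rounds are accurate with probability at least $7/8$. In that case (20) with $j=J$ gives the stated error bounds, because $\eta_J\le\eta$.

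*Cost.* By Lemma 4, the rounds that start calibrated create at most $3JMS^3K^2$ nodes in expectation. By Markov's inequality, they create at most eight times this number with probability at least $7/8$. Each node costs one sample and $O(S^3)$ operations. The doublings that compute $N_k$ can be charged to the children of the node. The updates in an accurate round cost $O(SJ)$.

Thus, with probability at least $3/4$, the run is accurate and uses $O(JMS^6K^2)$ operations. Stop any run that exceeds this budget and let it return zero. Coordinatewise medians of $O(\log(2/\delta))$ independent runs raise the success probability to $1-\delta$. ∎

### A.3 Proof of Corollary 1

We show that a positive variance cannot be too small.

**Lemma 5.** *Suppose Assumption 1 holds, and $\gamma$ and the first and second moments of the rows are rational, with total bit length $n\ge S$. Then $U(s)=0$ or $U(s)\ge2^{-\operatorname{poly}(n)}$, for a universal polynomial.*

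*Proof.* Let $\bar P=\mathbb E[P]$ and $c=(I-\bar P)^{-1}\mathbb E[r]$. Let $\mathcal R$ be the set of states reachable from $s$ under $\bar P$. Almost surely, $P$ puts no weight on transitions leaving $\mathcal R$. If $\rho_y^c=0$ almost surely for all $y\in\mathcal R$, then (9) gives $U(s)=0$.

Otherwise $\mathbb E[(\rho_y^c)^2]>0$ for some $y\in\mathcal R$. This number is rational with polynomial bit length, so it is at least $2^{-\operatorname{poly}(n)}$.

Let $z$ maximize $b$ over $\mathcal R$. From $c-\bar V=(I-\bar P)^{-1}\mathbb E[\rho^{\bar V}]$ we get $|c-\bar V|\le H\sqrt{b(z)}$ on $\mathcal R$. Hence

$$\|\rho_y^c\|\le(1+2H)\sqrt{b(z)}.$$

As $H\le2^n$, it follows that $b(z)\ge2^{-\operatorname{poly}(n)}$.

Take a simple path from $s$ to $z$ with positive $\bar P$-weight. It uses distinct rows, so $\mathbb E[F(s,z)]$ is at least this weight, which is at least $2^{-\operatorname{poly}(n)}$. The lower bound in (4) finishes the proof. ∎

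*Proof of Corollary 1.* In both settings the row moments are rational with polynomial bit length. Let $\tau$ be the bound from Lemma 5. Apply Theorem 2 with accuracy $\varepsilon/4$, with $\eta=\min(R,\tau)$, and with the samplers of Appendix B.1. Note that $\eta^2\le\tau$.

On success, $U(s)=0$ implies $\hat U(s)\le\tau/4$, while $U(s)\ge\tau$ implies $|\hat U(s)-U(s)|\le\varepsilon U(s)/2$. Replacing outputs below $\tau/2$ by zero gives the guarantee.

For finite lists, the bound also holds in bit operations. For a row with $n$ values, choose dyadic sampling probabilities that have $O(\log n)$ bits and are at least $1/(2n)$. In accurate runs, the rounding in Algorithm 2 keeps $c$ and $t$ at polynomial bit length. The quantities at a node come from rational linear systems in the input entries and from at most $S$ likelihood ratios. They, and sums of polynomially many of them, have polynomial bit length. Runs that exceed the resulting time bound are stopped. ∎

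### A.4 Proof of Theorem 3

In each construction, a goal state pays 1 and moves to an absorbing sink. All other rewards are zero.

*Part 1.* Counting the simple paths between two vertices of a directed graph is #P-complete (Valiant, 1979). Take such a graph on $n$ vertices, with the two vertices serving as $s$ and the goal. Fix an integer $d\ge n$. Under the posterior, each non-goal vertex independently has a deterministic successor. Each out-neighbor has probability $1/d$, and the sink has the remaining probability.

A trajectory can reach the goal only along a simple path. If $n_k$ counts these paths of length $k$, then for $\gamma=1/2$,

$$\mathbb E[V(s)^2]=\sum_{k<n}n_k(4d)^{-k}.$$

Add a state $s'$ whose deterministic successor is $s$ or the sink, according to an independent fair coin. Then

$$U(s')=\tfrac18\mathbb E[V(s)^2]-\tfrac1{16}\bar V(s)^2,\qquad\text{so}\qquad16\,U(s')-U(s)=\mathbb E[V(s)^2].$$

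Exact variances for $d=n,\dots,2n-1$ determine every $n_k$ by interpolation.

*Part 2.* We reduce from 3-SAT, using the forbidden-pairs idea of Gabow et al. (1976). A *gate* is a state that moves forward when open and to the sink when closed.

Each clause has a state that moves uniformly into one of three corridors, one for each literal occurrence. The corridors end at the state of the next clause, or at the goal after the last clause. For each pair of complementary occurrences, put one gate in each of their two corridors. An independent fair coin opens exactly one of these two gates. The start $s$ is a further independent fair gate that leads to the first clause.

This MDP is acyclic, and its rows form independent blocks of size at most two. Some outcome has $V(s)>0$ exactly when one can choose an occurrence from each clause with no two complementary. This happens exactly when the formula is satisfiable. Since $V(s)=0$ with probability at least $1/2$, satisfiability is equivalent to $U(s)>0$.

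*Part 3.* We adapt the reduction from #BIS to network unreliability (Provan and Ball, 1983; Feng and Guo, 2024). Given a bipartite graph, delete its isolated vertices and add three disjoint edges on new vertices. This changes the number of independent sets by a known factor. Let $n$ be the new number of vertices, and let $\beta$ be the fraction of vertex subsets that are independent. Then $2^{-n}\le\beta\le27/64$.

Open each vertex independently with probability $1/2$. The start $s$ moves to a uniform left vertex. An open left vertex moves to a uniform neighbor, and an open right vertex moves to the goal. Closed vertices return to $s$.

Let $I$ indicate that some edge has both ends open. If $I=0$, then $V(s)=0$. If $I=1$, each excursion from $s$ lasts at most three steps and reaches the goal with probability at least $n^{-2}$. The expected hitting time is then at most $3n^2$. In both cases,

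$$0\le I-V(s)\le3n^2(1-\gamma).$$

Choose $1-\gamma=\varepsilon2^{-n}/(12n^2)$, so that $\log H=O(n+\log(1/\varepsilon))$. Both $\mathbb E[I^2]-\mathbb E[V(s)^2]$ and $\mathbb E[I]^2-\bar V(s)^2$ lie in $[0,\varepsilon2^{-n-1}]$. Therefore

$$|U(s)-\beta(1-\beta)|\le\varepsilon2^{-n-1}\le\varepsilon\beta(1-\beta).$$

On $(0,27/64]$, the derivative of $\log(\beta(1-\beta))$ with respect to $\log\beta$ is $(1-2\beta)/(1-\beta)>1/4$. A $(1\pm\varepsilon)$-approximation of $U(s)$ thus gives a $(1\pm O(\varepsilon))$-approximation of $2^n\beta$, the number of independent sets. ∎

## B THEORY EXTENSIONS

### B.1 Row Samplers

Suppose that $\lambda f^2\le\kappa\,\mathbb E_{\Phi_x}[f^2]$ almost surely, for every affine $f$. Multiplying by $\lambda f^2$ and integrating against $q_x$ gives (6). The first two constructions use this criterion.

**Finite support.** If $q_x$ gives each possible value probability at least $1/\kappa$, then

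$$\lambda(X)f(X)^2\le\kappa\,\Phi_x(\{X\})f(X)^2\le\kappa\,\mathbb E_{\Phi_x}[f^2].$$

**Arbitrary laws.** We use the sampling density of Cohen and Migliorati (2017). Let $\phi_1=1,\phi_2,\dots,\phi_d$ be an orthonormal basis of the affine functions in $L^2(\Phi_x)$, so $d\le S+2$. Set $dq_x/d\Phi_x=\frac1d\sum_i\phi_i^2$. Cauchy–Schwarz gives $f^2\le\mathbb E_{\Phi_x}[f^2]\sum_i\phi_i^2$, so the criterion holds with $\kappa=d$.

**Dirichlet transitions.** Let the vectors $p(\cdot\mid x,a)$ be independent and Dirichlet, with parameters at least $\alpha$ on their supports. Let the rewards be known or independent Gaussians. Take $q_x=\Phi_x$ and put $\kappa_0=3+6/\alpha$.

A centered affine function of $p\sim\operatorname{Dir}(\alpha_1,\alpha_2,\dots)$ has the form $f=v\cdot p$ with $\sum_i\alpha_iv_i=0$. Write $p=g/Z$, where the $g_i\sim\operatorname{Gamma}(\alpha_i)$ are independent and $Z=\sum_ig_i$ is independent of $p$. Let $Q=\sum_i\alpha_iv_i^2$. The cumulants of $Zf=v\cdot g$ give

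$$\mathbb E[Z^2]\,\mathbb E[f^2]=Q,\qquad\mathbb E[Z^4]\,\mathbb E[f^4]=3Q^2+6\sum_i\alpha_iv_i^4\le\kappa_0Q^2.$$

Since $\mathbb E[Z^4]\ge\mathbb E[Z^2]^2$, we obtain $\mathbb E[f^4]\le\kappa_0\mathbb E[f^2]^2$.

Because $\kappa_0\ge3$, this inequality also holds for centered Gaussians and is preserved by sums of independent centered variables. Finally, for a constant $\mu$ and such a sum $f$,

$$\mathbb E[(\mu+f)^4]\le\kappa_0\big(|\mu|+\|f\|\big)^4\le4\kappa_0\,\mathbb E[(\mu+f)^2]^2.$$

So (6) holds with $\kappa=12+24/\alpha$.

### B.2 Extension to $Q$-values

Suppose the pairs $(r(s,a),p(\cdot\mid s,a))$ are independent across state-action pairs. The $Q$-function is the value function of the chain on state-action pairs with rewards $r(s,a)$ and transitions $p(s'\mid s,a)\pi(a'\mid s')$. This chain satisfies Assumption 1. Inequalities (3) and (4), Theorem 2 and Corollary 1 therefore apply to the posterior variance of $Q$-values, with $S$ replaced by the number of state-action pairs.
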